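\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bi}{{\bf i}}

\begin{document}
\title{On the incomparability of the stackings of noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated observations of a matrix in complex Gaussian noise can be stacked into a compound matrix, whose singular values are then used for inference.
Ryan showed that his unbiased moment estimators have least variance when the compound matrix is as square as possible.
We show that this optimality does not extend to general inference from the singular values.
Let the number of observations be fixed, and let the two dimensions grow proportionally.
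For any two stackings of different shapes, taken in either order, there is a pair of signals which the first separates with vanishing error,
while the second asymptotically does no better than guessing.
On suitable classes of $n\times N$ channels, the horizontal stacking gives the total capacity with bounded error,
whereas every estimator based on a stacking of another shape has error at least $n^{1-\epsilon}$.
Both results follow from a formula for the minimax exponent of a shifted log-determinant.
It holds for every stacking, for spectra near a density which is bounded below on a compact interval of positive numbers,
and it identifies the exponent as a harmonic measure in an explicit plane domain.
We also show that, in every finite dimension, neither of two differently shaped stackings can simulate the other,
provided both compound matrices have at least two rows and two columns.
\end{abstract}

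\section{Introduction}
In channel measurement and array processing one often sees a fixed matrix ${\bf D}$ several times in additive noise,
and wants to know a function of its singular values.
A standard example is the capacity of a MIMO channel.
One way to proceed is to arrange the observations as the blocks of a larger matrix, and to deconvolve the spectrum of this matrix.
The capacity estimator of Ryan and Debbah~\cite{capacity} places the blocks side by side, as one does when forming a sample covariance matrix.
Ryan~\cite{ryan} considered all rectangular arrangements.
Building on~\cite{finitedim}, he gave unbiased estimators of the moments of $\frac1N{\bf D}{\bf D}^H$ for each of them,
and showed that the variance is least for the squarest one.

That theorem compares one family of estimators for one family of functionals. It leaves two questions:

{\em
1) If all functions of the singular values are allowed, is a squarer stacking at least as informative as a less square one?

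2) If not, how much can be lost by choosing it?
}

We answer these questions when the number of observations is fixed and the dimensions grow proportionally.
The answer to the first is negative for every pair of different shapes:
each of the two stackings solves a testing problem for which the other is asymptotically useless.
The answer to the second is that almost a full power of the dimension can be lost.
For the total capacity, which has order $n$, there are classes of channels on which the sample covariance matrix gives bounded error
and all other shapes give error at least $n^{1-\epsilon}$.
To prove this we find, for each stacking, the exact exponent of the minimax error of a shifted log-determinant near a given spectral profile.

The closest lower bounds we know of are those of Th\'epaut and Verzelen~\cite{tv}, for Schatten norms and singular values from one noisy matrix.
They are worst-case rates, up to constant or logarithmic factors, and are governed by the product and the minimum of the two dimensions.
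They do not distinguish between stackings, all of which have the same number of entries and the same signal rank.
Tests based on the spectrum are analyzed sharply in~\cite{jo}, and stacking is compared with separate decompositions in~\cite{stacksvd}, in both cases for signals of bounded rank.
Here the rank is proportional to the dimension.
Consistent estimators of spectral functionals in this regime, including the capacity, can be found in~\cite{mestre,vallet}.

Several of our tools are known.
Estimating a polynomial approximation without bias goes back to~\cite{lns,cailow}, and is applied to matrices in~\cite{tv}.
Duality between bias--variance bounds and two-point bounds, with exponents obtained from complex analysis, is developed for mixture models in~\cite{pw}.
Our information inequality is of Bhattacharyya type~\cite{bhatt}, and its terms are indexed by cycles, as are the fluctuations in~\cite{ms}.
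Domains like ours occur in the description of free convolution with a semicircle law~\cite{biane}.
The new step is the following.
For any polynomial statistic of the stacked spectrum, of any degree, the variance controls high order divided differences of the gradient of the mean.
This forces the gradient to extend analytically, up to a negligible error, to a domain which depends on the stacking.

The paper is organized as follows.
Section~\ref{essentials} describes the model and the domain attached to a stacking.
Section~\ref{results} states the results.
Section~\ref{estimator} defines the estimator, and states the three lemmas behind the upper and lower bounds.
Section~\ref{example} works out an example with four observations.
The proofs are in the appendices.

\section{Background essentials} \label{essentials}
Boldface capitals denote matrices, $(\cdot)^T$ is the transpose, $(\cdot)^H$ the hermitian transpose, and $\Tr$ the non-normalized trace.
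A standard Gaussian matrix has i.i.d.\ circular complex Gaussian entries of unit variance.
The total variation distance takes values in $[0,1]$.
The letter $C$ denotes constants which do not depend on $n$, and which may change from line to line.

\subsection{The model}
We observe
\[ {\bf Y}_k={\bf D}+{\bf X}_k,\qquad 1\le k\le L, \]
where ${\bf D}$ is a non-random $n\times N$ matrix and the ${\bf X}_k$ are independent and standard Gaussian.
After transposing if necessary, $n\le N$.
The eigenvalues of $\frac1N{\bf D}{\bf D}^H$ are denoted by $x=(x_1,\ldots,x_n)$.

\begin{definition}
A stacking is an arrangement of the $L=L_1L_2$ observations into an $L_1\times L_2$ block matrix.
This compound matrix is $a\times b$, with $a=nL_1$ and $b=NL_2$.
The shape of the stacking is the unordered pair $\{a,b\}$, and its spectrum is the list of singular values of the compound matrix.
The stacking is horizontal if $L_1=1$.
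An estimator based on a stacking is any measurable function of its spectrum.
\end{definition}

Since $ab=nNL$, the shape is determined by $a+b$.
This sum is least for the squarest stacking and greatest for the horizontal one.
After division by $\sqrt{NL}$, the spectrum has the same law as the singular values of
\begin{equation} \label{model}
  {\bf M}={\bf S}+\sqrt{\tau}\,{\bf X},\qquad \tau=\frac{1}{NL}.
\end{equation}
Here ${\bf X}$ is $a\times b$ standard Gaussian, $S_{ii}=\sqrt{x_i}$ for $i\le n$, and all other entries of ${\bf S}$ are zero.

In asymptotic statements, $L$ and $c=n/N$ are fixed and $n\to\infty$. We put
\[ \alpha=\frac an=L_1,\qquad \beta=\frac bn=\frac{L_2}{c},\qquad \gamma=n\tau=\frac cL . \]
Thus $\alpha,\beta\ge1$ and $\alpha\beta\gamma=1$. The shape is the horizontal one exactly when $(\alpha-1)(\beta-1)=0$.

\begin{definition}
A profile is a probability measure $\nu$ on an interval $I=[t_1,t_2]\subset(0,\infty)$, with a density which is bounded below by a positive constant on $I$.
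Let $x_i^0$ be its quantile of order $(i-\frac12)/n$.
We denote by $\Theta_n(\nu)$ the set of ${\bf D}$ whose eigenvalues $x_i$ lie in $I$ and can be labeled so that $|x_i-x_i^0|\le1/\log n$ for all $i$.
\end{definition}

For real $w\notin I$ we will estimate
\[ \Phi_w=\sum_{i=1}^n\log|x_i-w| . \]
When $w=-1/\mathsf{snr}$, this differs by a known constant from the capacity $\log\det({\bf I}_n+\frac{\mathsf{snr}}{N}{\bf D}{\bf D}^H)$.
The minimax error of a stacking is
\[ r_n=\inf_T\sup_{{\bf D}\in\Theta_n(\nu)}\left(\E(T-\Phi_w)^2\right)^{1/2}, \]
where $T$ ranges over all estimators based on it. A constant estimator shows that $r_n=O(n)$.

\subsection{The domain of a stacking}
For $z\in\mathbb{C}$ let $u(z)=\int|z-y|^{-2}d\nu(y)$, and let $\rho=\rho_1+\rho_2$, where
\begin{equation} \label{rho}
  \rho_1(z)=\gamma\int\frac{y\,d\nu(y)}{|z-y|^2},\qquad
  \rho_2(z)=\gamma\left(|z|^2u^2+(\alpha+\beta-2)u+\frac{(\alpha-1)(\beta-1)}{|z|^2}\right)^{1/2}.
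\end{equation}
The last term is absent for the horizontal shape.
The function $\rho:\mathbb{C}\to(0,\infty]$ is continuous and tends to zero at infinity.
It is infinite on $I$, and also at $0$ unless the shape is horizontal.

\begin{definition}
Let $\Omega$ be the connected component of $\{\rho>1\}$ which contains $I$.
The exponent $\omega$ is the harmonic measure of $I$ in $\Omega\setminus I$, seen from $w$.
In other words, it is the probability that planar Brownian motion from $w$ hits $I$ before leaving $\Omega$.
We set $\omega=0$ if $w\notin\Omega$.
We let $\kappa$ be the minimum of $\rho$ on the real segment joining $w$ to $I$.
\end{definition}

We always have $0\le\omega<1$. Lemma~\ref{geometry} below shows that $\omega>0$ if and only if $\kappa>1$.

\section{Statement of the main result} \label{results}

\begin{theorem} \label{main}
Fix $L$ and $c$, and let $n\to\infty$.
\begin{enumerate}
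\item Let $\mathcal A$ and $\mathcal B$ be any two stackings of different shapes.
There are matrices ${\bf D}_n,{\bf D}_n'$, with all $x_i$ in a fixed compact subset of $(0,\infty)$, with the following property.
The total variation distance between the laws of the spectrum under ${\bf D}_n$ and under ${\bf D}'_n$ tends to $1$ for $\mathcal A$, and to $0$ for $\mathcal B$.
\item For every $\epsilon>0$ there are a profile $\nu$ and a point $w<0$ such that $r_n=O(1)$ for the horizontal stacking,
while $r_n\ge n^{1-\epsilon}$ for all large $n$ for every stacking of another shape.
\item For every $\epsilon>0$ there are a profile $\nu$ and a point $w>t_2$ such that $r_n=O(1)$ for the squarest stacking,
while $r_n\ge n^{1-\epsilon}$ for all large $n$ for every stacking of another shape.
\end{enumerate}
\end{theorem}

Since $r_n=O(n)$, the exponent $1$ in 2) and 3) cannot be increased.
Theorem~\ref{main} is deduced in Appendix~\ref{appmain} from the next result, which is proved in Appendix~\ref{appexponent}.

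\begin{theorem} \label{exponent}
Fix $L$, $c$, a stacking, a profile $\nu$, and a real $w\notin I$.
\begin{enumerate}
\item For every $\epsilon>0$ we have $r_n=O(n^{\omega+\epsilon})$, and if $\kappa<1$ then $r_n=O(1)$.
These bounds are attained by affine combinations of the first $O(\log n)$ moment estimators of~\cite{ryan}.
\item If $\kappa>1$ and $0<\epsilon<\omega$, then for all large $n$ there are ${\bf D},{\bf D}'\in\Theta_n(\nu)$ such that
\[ \Phi_w({\bf D}')-\Phi_w({\bf D})\ge n^{\omega-\epsilon}, \]
while the two laws of the spectrum are within $n^{-\epsilon/2}$ in total variation.
\end{enumerate}
In particular, $r_n=n^{\omega+o(1)}$ with $0<\omega<1$ whenever $\kappa>1$.
\end{theorem}

Multiplying the noise variance by a constant multiplies $\rho$ by the same constant.
Thus $1/\kappa$ is the noise variance at which bounded error is lost.
To see how it depends on the stacking, rewrite (\ref{rho}) for $z\ne0$ as
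\begin{equation} \label{affine}
  \gamma^{-2}\rho_2^2=|z|^2u^2+\frac{\gamma^{-1}-1}{|z|^2}+(\alpha+\beta-2)\left(u-\frac{1}{|z|^2}\right).
\end{equation}
The last factor is positive on $(t_2,\infty)$ and negative on $(-\infty,0)$.
A squarer stacking therefore lowers $\rho$ to the right of the spectrum, and raises it on the negative axis.

\begin{proposition} \label{thresholds}
Fix $L$, $c$ and a profile.
If $w>t_2$, then $\kappa$ is strictly increasing in $\alpha+\beta$.
If $w\le0$, then $\kappa$ is strictly smaller for the horizontal shape than for any other.
\end{proposition}

For $w>t_2$, the functional $n\log w-\Phi_w$ is a series in the moments with positive coefficients, and the order agrees with that in~\cite{ryan}.
For the capacity, on the other hand, the sample covariance matrix has the highest noise threshold of all shapes, for every profile and every $\mathsf{snr}$.

Our last result is not asymptotic. It concerns the order of experiments introduced by Blackwell~\cite{blackwell}.

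\begin{proposition} \label{finite}
Let $n,N,L$ be arbitrary.
Let $\mathcal A$ and $\mathcal B$ be stackings of different shapes, both with at least two rows and two columns in the compound matrix.
No Markov kernel takes the law of the spectrum of $\mathcal A$ to that of $\mathcal B$ for all ${\bf D}$, or even for all ${\bf D}$ of rank at most one.
\end{proposition}

The propositions are proved in Appendices~\ref{appmain} and~\ref{appfinite}.
Note that all these results compare stackings with each other.
The mean of the ${\bf Y}_k$ is sufficient, and so is at least as informative as any of them.
Its spectrum is covered by Theorem~\ref{exponent}, applied to one observation of $\sqrt L\,{\bf D}$.

\section{Formulation of the estimator and the information bound} \label{estimator}
We use two facts from~\cite[Proposition~1 and Lemma~1]{ryan}. They hold for any $a\times b$ mean matrix ${\bf S}$ in (\ref{model}).
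First, the expectation of a real polynomial in the power sums $\Tr({\bf M}{\bf M}^H)^k$ is a real polynomial in the power sums $\Tr({\bf S}{\bf S}^H)^k$.
Second, for each $p\ge1$ there is such a polynomial, written $n\widehat{D_p}$, whose expectation is $\Tr({\bf S}{\bf S}^H)^p$.
For a real polynomial $F(\zeta)=\sum_pF_p\zeta^p$ we set
\[ \widehat F=nF_0+n\sum_{p\ge1}F_p\widehat{D_p},\qquad\text{so that}\qquad \E\widehat F=\sum_{i=1}^nF(x_i). \]
Our estimator of $\Phi_w$ is $\widehat F$, for a suitable approximation $F$ of $\log|\zeta-w|$ on $I$.
The following bound on its variance is uniform in the degree.

\begin{lemma} \label{variance}
Fix a compact interval $I\subset(0,\infty)$ and $0<\theta<1$.
Let $\Gamma$ be a finite union of closed, piecewise smooth curves avoiding $I\cup\{0\}$.
Assume that $\Gamma$ winds once around $I$, and once around $0$ if $\alpha,\beta>1$.
There is a $C$ such that the following holds for large $n$.
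If all $x_i\in I$, and $\rho\le\theta$ on $\Gamma$ when $\nu$ is replaced by $\frac1n\sum_i\delta_{x_i}$ in (\ref{rho}), then
\[ \Var\,\widehat F\le C\max_\Gamma|F'|^2\qquad\text{whenever }\deg F\le n^{1/3}. \]
\end{lemma}

For the lower bound we need some terminology.

\begin{definition}
For $i\le n$, row $i$ and column $i$ of ${\bf S}$ together form a signal site, with node $x_i$.
Each other row, and each other column, is by itself a spare site, with node $0$.
A configuration $\bi$ of type $(j,l)$ is an ordered list of $j+2l$ sites:
first $j$ signal sites, which are called crossed, then $l$ sites containing a row, and then $l$ sites containing a column.
It is proper if its sites are distinct.
If $y=(y_1,\ldots,y_{j+2l})$ is its vector of nodes, we put
\[ \mu(\bi)=\tau^{j+2l}\,y_1\cdots y_j,\qquad R_\bi(\zeta)=R_y(\zeta)=\frac{\zeta^l}{\prod_r(\zeta-y_r)} . \]
\end{definition}

For a polynomial $f$ and a rational function $R$, let $\Lambda_f(R)=\frac{1}{2\pi\mathrm i}\oint fR\,d\zeta$, taken over a circle enclosing all poles.
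For real $f$, define the quadratic form
\begin{equation} \label{Q}
  Q_x(f)=\sum_{(j,l)\ne(0,0)}W_{j,l}\sum_{\substack{\bi\text{ proper}\\ \text{of type }(j,l)}}\mu(\bi)\,\Lambda_f(R_\bi)^2,
  \qquad W_{j,l}=\frac{2}{j+2l}\binom{j+2l}{j}.
\end{equation}
The number $\Lambda_f(R_\bi)$ is the divided difference of $\zeta^lf(\zeta)$ at the nodes of $\bi$.

\begin{lemma} \label{information}
Let $n,N,L$ be arbitrary and all $x_i>0$.
Suppose that $h\in\mathbb{R}^n$ satisfies $|\sum_ih_if(x_i)|^2\le Q_x(f)$ for all real polynomials $f$.
Then every bounded real function $T$ of the spectrum satisfies
\[ \Big|\sum_ih_i\frac{\partial}{\partial x_i}\E_xT\Big|^2\le\Var_xT . \]
\end{lemma}

If only the type $(1,0)$ is kept in (\ref{Q}), this is the Cram\'er--Rao inequality.
The other types account for the loss of the singular vectors.
The next lemma connects them with $\rho$.

\begin{lemma} \label{continuation}
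Fix a profile $\nu$ and a compact set $J$ with $I\subset J\subset\{\rho>1\}$.
There is a $C$ such that the following holds for large $n$.
For every ${\bf D}\in\Theta_n(\nu)$ and every real polynomial $f$, of any degree, there is a function $g$, holomorphic near $J$, with
\[ \max_J|g|\le C\,Q_x(f)^{1/2},\qquad \max_i|g(x_i)-f(x_i)|\le n^{-2}Q_x(f)^{1/2}. \]
\end{lemma}

Lemmas~\ref{variance} and~\ref{information} are proved in Appendix~\ref{applemmas}, and Lemma~\ref{continuation} in Appendix~\ref{appcontinuation}.

\section{An example with four observations} \label{example}
The profiles used for Theorem~\ref{main}, 2) have a thin tail.
A polynomial gap appears already for well conditioned channels.
Let $n=N$ and $L=4$, and consider all ${\bf D}$ with $x_i\in[1,2]$.
We estimate the capacity at a fixed $\mathsf{snr}\ge4$, so that $-\frac14\le w<0$.

For the $1\times4$ stacking, $\alpha=1$, $\beta=4$ and $\gamma=\frac14$.
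On the line $\mathrm{Re}\,z=0.1$ we have $|z-y|\ge y-0.1$ and $|z|\le|z-y|$ for $y\in[1,2]$.
Hence, for every distribution on $[1,2]$,
\[ \rho(z)\le\frac14\left(\frac{1}{0.81}+\frac{2}{0.9}\right)<0.87 . \]
Lemma~\ref{variance} therefore applies to the boundary of $\{\mathrm{Re}\,z\ge0.1,\ |z|\le r\}$, for a large fixed $r$.
On this convex set, $1/(z-w)$ is within $1/n$ of a real polynomial $F'$ of degree $O(\log n)$.
With the constant term of $F$ chosen to match $\log|z-w|$ at $z=1$, the estimator $\widehat F$ has bounded mean square error, uniformly over the whole class.

For the $2\times2$ stacking, $\alpha=\beta=2$, and
\[ 4\rho(z)=\frac{1}{|z|}+\int\frac{y+|z|}{|z-y|^2}\,d\nu(y). \]
Let $\nu$ be uniform on $[1,1.1]$. Clearly $\rho>1$ on $[-\frac14,0]$.
For $0<z<1$ the integrand is at least $1/y+3z/y^2$, so that $4\rho(z)\ge(1+2\sqrt3)/1.1>4$.
Thus $\kappa>1$.
By Theorem~\ref{exponent}, every estimator based on the square stacking has worst-case error at least a positive power of $n$ on this class.

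If $w=0$ and $I$ shrinks to the point $1$, the critical noise variance tends to $4/(1+\sqrt3)\approx1.46$ for the horizontal stacking.
For the square stacking it tends to $4/\min_{0<z<1}\big(\frac1z+\frac{1+z}{(1-z)^2}\big)\approx0.67$.
The difference is about $3.4$ dB.

\section{Conclusion and further work}
The optimality of the squarest stacking for moment estimators does not carry over to arbitrary inference from the spectrum.
In proportional dimensions no shape dominates another, and the loss from a wrong choice can be nearly a factor $n$.
For a shifted log-determinant, the position of the singularity decides which stacking has the best noise threshold.
For the capacity it is the horizontal one.

We have not determined the factor $n^{o(1)}$ in Theorem~\ref{exponent}, nor whether the error is bounded when $\kappa=1$.
The constants depend on $\nu$ and $w$, and the estimator is in general tuned to the profile.
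It would be of interest to remove this tuning, to let $L$ grow with $n$, and to treat noise which is not Gaussian.

\appendices

\section{The proofs of Lemma~\ref{variance} and Lemma~\ref{information}} \label{applemmas}
We begin with two identities.
Let $T$ be a real polynomial in the entries of ${\bf M}$ and their conjugates.
Let ${\bf U}$ ($a\times b$) and ${\bf V}$ ($b\times a$) be matrices of indeterminates.
Let $m({\bf U},{\bf V})$ be the polynomial for which $m({\bf U},{\bf U}^H)$ is the expectation of $T$ when ${\bf M}$ has mean ${\bf S}+{\bf U}$. Then
\begin{equation} \label{hermite}
  \Var_xT=\E\,|m({\bf U},{\bf V})-m(0,0)|^2,
\end{equation}
where, on the right, all entries of ${\bf U}$ and ${\bf V}$ are independent circular Gaussians of variance $\tau$.
Indeed, expand $T$ in products of the complex Hermite polynomials~\cite{ito} of the entries of ${\bf M}-{\bf S}$.
The Hermite polynomial of bidegree $(p,q)$ has expectation $U^p\bar U^q$ under a shift $U$.
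These polynomials are orthogonal with squared norms $p!\,q!\,\tau^{p+q}$, and so are the monomials $U^pV^q$.

Next put
\[ {\bf H}=\begin{pmatrix}0&{\bf S}\\{\bf S}^T&0\end{pmatrix},\qquad
   {\bf E}=\begin{pmatrix}0&{\bf U}\\{\bf V}&0\end{pmatrix},\qquad
   {\bf G}=(\sqrt\zeta-{\bf H})^{-1}. \]
The matrix ${\bf G}$ is block diagonal, with one block for each site.
At a site with node $y$, its diagonal entries are $\sqrt\zeta/(\zeta-y)$.
At a signal site, its off-diagonal entries are $\sqrt y/(\zeta-y)$.
By the Schur complement formula,
\[ \det\left(\zeta-({\bf S}+{\bf U})({\bf S}^T+{\bf V})\right)=\det(\zeta-{\bf S}{\bf S}^T)\det({\bf I}-{\bf G}{\bf E}). \]
Integrate a polynomial $F$ against the logarithmic derivative over a large circle, and then integrate by parts.
This shows that the homogeneous part of degree $k\ge1$ of $\Tr F(({\bf S}+{\bf U})({\bf S}^T+{\bf V}))$ is
\begin{equation} \label{expansion}
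  \frac{1}{2\pi\mathrm i\,k}\oint F'(\zeta)\,\Tr({\bf G}{\bf E})^k\,d\zeta .
\end{equation}

Regard an entry of ${\bf U}$ as an edge from a row to a column, and an entry of ${\bf V}$ as an edge from a column to a row.
We call $U$ or $V$ the letter of the edge.
Write $G(e,e')$ for the entry of ${\bf G}$ at the head of $e$ and the tail of $e'$. With indices modulo $k$,
\[ \Tr({\bf G}{\bf E})^k=\sum_{e_1,\ldots,e_k}\prod_{r=1}^kE_{e_r}G(e_r,e_{r+1}). \]
Each nonzero term is a closed walk on the sites.
At each visit the walk either crosses the site, using an off-diagonal entry of ${\bf G}$, or turns at a row or a column, using a diagonal entry.
The letter is kept at a crossing and changes at a turn, so row turns and column turns alternate.
The coefficients are therefore rational in $\zeta$, with poles only at the nodes.
If there are no spare rows, or no spare columns, there is no pole at $0$.

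\begin{IEEEproof}[Proof of Lemma~\ref{variance}]
We may integrate over $\Gamma$ in (\ref{expansion}). Fix $\zeta\in\Gamma$. By Wick's formula,
\[ \E|\Tr({\bf G}{\bf E})^k|^2=k\sum_\sigma\tau^k\sum_{e_1,\ldots,e_k}\prod_{r=1}^kG(e_r,e_{r+1})\overline{G(e_r,e_{\sigma(r)})}, \]
where $\sigma$ runs over the permutations of $\{1,\ldots,k\}$ which have a single cycle.
Call $r$ a break if $\sigma(r)\ne r+1$.
Once the letters are fixed, the heads and tails are $2k$ independent summation indices.

If $r$ is not a break, the head of $e_r$ and the tail of $e_{r+1}$ occur only in $|G(e_r,e_{r+1})|^2$.
Summing over them and multiplying by $\tau$ gives the entry, indexed by the two letters, of
\[ {\bf Z}=\begin{pmatrix}\rho_1&\gamma(|\zeta|u+(\beta-1)/|\zeta|)\\ \gamma(|\zeta|u+(\alpha-1)/|\zeta|)&\rho_1\end{pmatrix}. \]
Here all quantities refer to the empirical distribution.
The eigenvalues of ${\bf Z}$ are $\rho_1\pm\rho_2$, and its entries are uniformly bounded on $\Gamma$.
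Fix $\theta'\in(\theta,1)$. Then the entries of ${\bf Z}^r$ are at most $C\theta'^r$ for all $r\ge0$.
The permutation without breaks contributes $\Tr{\bf Z}^k\le2\theta^k$ to the sum over $\sigma$.

Suppose that there are $p\ge1$ breaks.
The remaining $2p$ factors link the remaining $2p$ indices into closed loops, and each loop contains at least two breaks.
In a nonzero term, all indices of a loop belong to one site, and this site together with the letters determines them.
The sum over these indices, multiplied by $\tau^p$, is thus at most $C^p\tau^p(a+b)^{p/2}$ in absolute value.
The breaks cut the cyclic order into $p$ runs, with $k-p$ unbroken links in all.
Summing over the letters in each run, we find that $\sigma$ contributes at most $\theta'^k(C/\sqrt n)^p$.

At most $\binom kpp!\le k^p$ permutations have $p$ breaks. For $k\le2n^{1/3}$ and large $n$, we conclude that
\[ \E|\Tr({\bf G}{\bf E})^k|^2\le3k\theta'^k . \]
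The parts (\ref{expansion}) are orthogonal for different $k$, and vanish for $k>2\deg F$.
By (\ref{hermite}) and the Cauchy--Schwarz inequality, $\Var\,\widehat F\le C\max_\Gamma|F'|^2\sum_k\theta'^k/k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{information}]
First let $T$ be a real polynomial in the power sums.
Then $m=\Psi(p_1,\ldots,p_d)$ for a real polynomial $\Psi$, where $p_r=\Tr(({\bf S}+{\bf U})({\bf S}^T+{\bf V}))^r$.
Put $f(\zeta)=\sum_rr\zeta^{r-1}\partial_r\Psi$, with the derivatives evaluated at ${\bf U}={\bf V}=0$.
Then $\partial\E_xT/\partial x_i=f(x_i)$. We claim that $\Var_xT\ge Q_x(f)$.

Call a monomial a cycle if its $k$ edges form a closed walk through $k$ distinct sites.
Let $\bi$ list its $j$ crossings, $l$ row turns and $l$ column turns, so that $k=j+2l$.
No nonempty proper subset of its edges forms a closed walk.
Hence no nonconstant proper divisor of the monomial occurs in any $p_r$, and only the linearization of $\Psi$ contributes to its coefficient in $m$.
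The monomial occurs $k$ times in $\Tr({\bf G}{\bf E})^k$, once for each rotation.
By (\ref{expansion}), its coefficient in $m$ is $\sqrt{y_1\cdots y_j}\,\Lambda_f(R_\bi)$.
It contributes $\mu(\bi)\Lambda_f(R_\bi)^2$ to (\ref{hermite}).

Now fix the three sets of sites, and count the cycles.
If $l=0$ there are $(k-1)!$ cyclic orders and two choices of letter.
If $l\ge1$, the turns have $l!\,(l-1)!$ alternating cyclic orders, the crossings can be inserted in $(k-1)!/(2l-1)!$ ways, and the letters are then determined.
In both cases the number of cycles is $j!\,(l!)^2W_{j,l}$.
The same sets give $j!\,(l!)^2$ configurations. Since distinct monomials are orthogonal, the claim follows.

The assertion of the lemma thus holds for polynomial $T$.
The squared singular values have an exponential moment, so symmetric polynomials in them are dense among the square integrable functions of the spectrum.
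The derivative of $\E_xT$ is the covariance of $T$ with the Gaussian score.
Both sides of the assertion are therefore continuous in $L^2$, and it extends to bounded $T$.
\end{IEEEproof}

\section{The proof of Lemma~\ref{continuation}} \label{appcontinuation}
If $Q_x(f)=0$, then all $f(x_i)=0$ and we take $g=0$. Otherwise we scale so that $Q_x(f)=1$.
We will interpolate $f$ at random nodes, chosen differently in different parts of $J$, and then glue the interpolants together.

Let $R$ be a product of functions $R_\bi$. Its only possible finite zero is $0$. When $z$ is not a zero of $R$, put
\[ K_R(\zeta,z)=\frac{R(\zeta)/R(z)-1}{z-\zeta},\qquad P_R(z)=\Lambda_f\big(K_R(\cdot,z)\big), \]
with $1/R(z)=0$ at poles.
As a function of $\zeta$, the kernel $K_R$ is rational and vanishes at infinity. Its poles are among those of $R$, with no higher order.
The function $P_R$ is holomorphic away from the zeros of $R$, and it vanishes for the empty product $R=1$.
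Direct substitution gives
\begin{align}
  P_{RR'}(z)-P_R(z)&=\frac{\Lambda_f\big(R\,K_{R'}(\cdot,z)\big)}{R(z)}, \label{newton}\\
  f(z)-P_R(z)&=\frac{\Lambda_f\big(R/(\cdot-z)\big)}{R(z)}. \label{remainder}
\end{align}

\subsection{Choosing the nodes}
Give the node vector of each configuration $\bi$ of type $(j,l)$, proper or not, the mass $\mu(\bi)$.
Uniformly over $\Theta_n(\nu)$, the resulting measures on $(I\cup\{0\})^{j+2l}$ converge weakly to
\[ \mu_{j,l}=\gamma^{j+2l}\,(y\,d\nu)^{\otimes j}\otimes(\nu+(\alpha-1)\delta_0)^{\otimes l}\otimes(\nu+(\beta-1)\delta_0)^{\otimes l}. \]

Fix $z_0\in J$. There is a type for which
\begin{equation} \label{type}
  \binom{j+2l}{j}\int|R_y(z_0)|^2d\mu_{j,l}(y)>1 .
\end{equation}
Indeed, if $\rho(z_0)=\infty$, the integral is infinite for the type $(1,0)$ or $(0,1)$.
Otherwise it equals $\rho_1^j\rho_2^{2l}$.
For even $k$, the sum of the left sides of (\ref{type}) over $j+2l=k$ is then at least $\rho(z_0)^k/2$, so one of them exceeds $1$ when $k$ is large.

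By monotone convergence, (\ref{type}) remains true with $|R_y(z_0)|^2$ replaced by a continuous function $\psi$ with $0\le\psi(y)\le|R_y(z_0)|^2$.
We may take $\psi$ compactly supported in the set of $y$ whose nonzero coordinates are distinct and for which $R_y(z_0)\ne0$.
A block at $z_0$ is a random configuration of type $(j,l)$, drawn with probability $p(\bi)$ proportional to $\psi(y)\mu(\bi)$.
We have $p(\bi)\le C\mu(\bi)$, and $\mu(\bi)$ has exact order $n^{-j-2l}$.

The function $1/R_y(z)$ is jointly continuous for $y$ in the support of $\psi$ and $z$ near $z_0$.
At $z=z_0$, the left side of (\ref{q}) below has a limit which is at most $1/\int\psi\,d\mu_{j,l}$.
Hence there are an open disc $\Delta$ centred at $z_0$ and a number $q<1$ such that, for large $n$,
\begin{equation} \label{q}
  \sum_{\bi:\,p(\bi)>0}\frac{p(\bi)^2}{\mu(\bi)|R_\bi(z)|^2}\le q\binom{j+2l}{j}\qquad(z\in\Delta).
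\end{equation}
We take $\Delta$ so small that its closure contains no zero of any of these $R_\bi$.

Consider the partial fractions of $K_{R_\bi}(\cdot,z)$, for a proper block $\bi$ and $z\in\Delta$.
The nonzero poles are simple and uniformly separated.
The order of a pole at $0$ is the number of spare sites in $\bi$ minus $l$.
It is thus at most the number of spare rows in $\bi$, and at most the number of spare columns.
It follows that
\begin{equation} \label{fractions}
  K_{R_\bi}(\cdot,z)=\sum_{\bi'}c_{\bi'}R_{\bi'},\qquad |c_{\bi'}|\le C .
\end{equation}
Here each $\bi'$ is either one signal site of $\bi$, regarded as crossed, or consists of $d$ spare rows and $d$ spare columns of $\bi$, in which case $R_{\bi'}=\zeta^{-d}$.
The bound on the coefficients holds by compactness.
A given $\bi'$ has all its sites in the block with probability at most $C\mu(\bi')$.

Choose finitely many of these discs $\Delta_s$, so that the concentric discs of half the radius cover $J$.
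From now on $q<1$ is the largest of their constants.

\subsection{The effect of one more block}
Draw $k+1$ independent blocks, each belonging to a disc $\Delta_s$ which contains $z$. Different blocks may belong to different discs.
Let $R$ be the product of the rational functions of the first $k$ blocks, and let $R'$ be that of the last.
Let $\mathcal D$ be the event that all sites drawn are distinct. We claim that
\begin{equation} \label{increment}
  \E\left[1_{\mathcal D}\,|P_{RR'}(z)-P_R(z)|\right]\le C\sqrt{k+1}\,q^{k/2}.
\end{equation}
By (\ref{newton}) and (\ref{fractions}), the left side is bounded by a fixed number of sums, one for each type of $\bi'$, of the form
\[ C\sum_{\bi_1,\ldots,\bi_k,\bi'}\mu(\bi')\,|\Lambda_f(R_{\bi_1}\cdots R_{\bi_k}R_{\bi'})|\prod_{r=1}^k\frac{p_r(\bi_r)}{|R_{\bi_r}(z)|}. \]
The sum is over lists with distinct sites, and $p_r$ is the law of block $r$, which has type $(j_r,l_r)$.

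Merging the lists in a fixed order is an injection into the proper configurations of the total type $(j_*,l_*)$.
Both $\mu$ and $R$ are multiplicative under merging.
Apply the Cauchy--Schwarz inequality with the weights $\mu$, and use $Q_x(f)=1$, (\ref{q}), and $\sum_{\bi'}\mu(\bi')\le C$.
The sum is then at most
\[ C\,W_{j_*,l_*}^{-1/2}\;q^{k/2}\prod_{r=1}^k\binom{j_r+2l_r}{j_r}^{1/2}. \]
By Vandermonde's identity, $\binom{j_*+2l_*}{j_*}\ge\prod_r\binom{j_r+2l_r}{j_r}$. Also $j_*+2l_*\le C(k+1)$. This proves (\ref{increment}).

If $z=x_i$ is a node, then similarly
\begin{equation} \label{node}
  \E\left[1_{\mathcal D}\,|f(x_i)-P_R(x_i)|\right]\le C\sqrt{n(k+1)}\,q^{k/2},
\end{equation}
where $\mathcal D$ now refers to the $k$ blocks of $R$.
Indeed, the difference (\ref{remainder}) vanishes if site $i$ has been drawn.
Otherwise we repeat the argument with $\bi'$ equal to the fixed site $i$, which costs a factor $\mu(\bi')^{-1/2}\le C\sqrt n$.

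\subsection{Gluing}
Let $k=\lceil(\log n)^2\rceil$.
For each disc $\Delta_s$ draw $k$ blocks, all independently.
Let $R_s$ be the product of their rational functions, and write $P_s=P_{R_s}$.
Any two positions receive the same site with probability $O(1/n)$, so all sites are distinct with probability $1-o(1)$.
In the next paragraph, expectations are restricted to this event.

Summing (\ref{increment}) gives $\E|P_s(z)|\le C$ on $\Delta_s$.
On $\Delta_s\cap\Delta_{s'}$, compare both $P_s$ and $P_{s'}$ with $P_{R_sR_{s'}}$, adding one block at a time.
This gives $\E|P_s(z)-P_{s'}(z)|\le C\sqrt k\,q^{k/2}$.
This bound, like (\ref{node}), decays faster than every power of $n$.

Integrate over $z$ with respect to area, and sum over $s$, $s'$ and $i$.
We find an outcome of the drawing for which, simultaneously,
\[ \int_{\Delta_s}|P_s|\le C,\qquad \int_{\Delta_s\cap\Delta_{s'}}|P_s-P_{s'}|\le Cn^{-3},\qquad |f(x_i)-P_s(x_i)|\le Cn^{-3}\quad(x_i\in\Delta_s). \]
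By the mean value inequality, the first two bounds hold pointwise on the discs of half the radius and on their intersections.

Fix smooth functions $\chi_s\ge0$, compactly supported in these smaller discs, with sum $1$ on a neighbourhood $O$ of $J$.
Put $g_0=\sum_s\chi_sP_s$.
Since $\sum_s\bar\partial\chi_s=0$ on $O$, we have $|\bar\partial g_0|\le Cn^{-3}$ there.
Fix a smooth $\chi$, compactly supported in $O$ and equal to $1$ near $J$, and put
\[ g=g_0-\frac{1}{\pi z}*(\chi\,\bar\partial g_0). \]
Then $g$ is holomorphic near $J$, and $|g-g_0|\le Cn^{-3}$.
Both assertions of the lemma follow. \hfill$\blacksquare$

\section{The proof of Theorem~\ref{exponent}} \label{appexponent}
For $\theta>0$, let $\Omega_\theta$ be the component of $\{\rho>\theta\}$ which contains $I$. Thus $\Omega=\Omega_1$.

\begin{lemma} \label{geometry}
The function $\rho(re^{\mathrm i\phi})$ is strictly decreasing in $|\phi|\le\pi$ for $r>0$, and $\rho(-r)$ is strictly decreasing in $r\ge0$.
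Consequently $\{\rho\ge\theta\}$ is compact with connected complement, and $\Omega_\theta$ is simply connected.
Moreover, $w\in\Omega_\theta$ if and only if $\kappa>\theta$.
\end{lemma}

\begin{IEEEproof}
The first statement holds because $|re^{\mathrm i\phi}-y|$ increases with $|\phi|$ for $y>0$.
For the second, fix $r_0>0$. Let $v=\rho(-r_0)$ and $u_k(r)=\frac\gamma v\int(y+r)^{-k}d\nu(y)$.
At $z=-r$ we have $\rho_1/v=u_1-ru_2$, and so
\[ \Big(1-\frac\rho v\Big)\Big(1-\frac{\rho_1-\rho_2}{v}\Big)
   =(1-u_1)(1-u_1+2ru_2)-\frac\gamma v(\alpha+\beta-2)u_2-\frac{\gamma^2(\alpha-1)(\beta-1)}{v^2r^2}. \]
The two subtracted terms are nonincreasing in $r$.
The first term on the right has derivative
\[ 4(1-u_1)(u_2-ru_3)+2ru_2^2 . \]
This is positive at $r_0$, because $u_1\le\rho/v=1$ there and $ru_3\le u_2$.
On the left, at $r_0$, the first factor vanishes and the second equals $2\rho_2/v>0$.
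Hence $\rho(-r)$ has negative derivative at $r_0$.

From any point, $\rho$ thus decreases strictly along a circular arc to the negative axis, and then along this axis to infinity.
This gives the two topological statements.

If $\kappa>\theta$, then clearly $w\in\Omega_\theta$.
Conversely, suppose that $\rho(y)\le\theta$ at a point $y$ of the segment from $w$ to $I$.
Then $\rho\le\theta$ on the circle $|z|=|y|$ and on the ray $(-\infty,-|y|]$.
Either $w$ lies on one of these, or the circle separates $w$ from $I$.
\end{IEEEproof}

Throughout the rest of this appendix, $f_0(\zeta)=1/(\zeta-w)$, so that $\partial\Phi_w/\partial x_i=f_0(x_i)$.

\subsection{The upper bound}
Given $0<\theta<1$, fix $\theta_1\in(\theta,1)$ and put $J=\{\rho\ge\theta_1\}$.
Choose a contour $\Gamma$ in $\{\theta_1<\rho<1\}$, avoiding $0$, which winds once around every point of $\{\rho\ge1\}$.
The empirical version of $\rho$ converges to $\rho$ on $\Gamma$, uniformly over $\Theta_n(\nu)$, so Lemma~\ref{variance} applies.
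If $F$ is real, has degree $O(\log n)$, and satisfies $F(t_1)=\log|t_1-w|$, then on $\Theta_n(\nu)$
\begin{equation} \label{tradeoff}
  \left(\E(\widehat F-\Phi_w)^2\right)^{1/2}\le Cn\max_I|F'-f_0|+C\max_\Gamma|F'| .
\end{equation}
We will use the Bernstein--Walsh theorem~\cite[Section~6.3]{ransford}.
It states that a function holomorphic near a compact set with connected complement is approximated on that set by polynomials of degree $d$
with error $O(e^{-\delta d})$, for some $\delta>0$.

{\em The case $\kappa<1$.}
Take $\theta>\kappa$, so that $w\notin\Omega_\theta$.
The function which equals $f_0$ on $\Omega_\theta$, and $0$ on the rest of $\{\rho>\theta\}$, is holomorphic near $J$.
Let $F'$ approximate it on $J$ within $1/n$, with degree $O(\log n)$.
By symmetry in the real axis, $F'$ can be taken real. Then (\ref{tradeoff}) is bounded.

{\em The case $\kappa\ge1$.}
Now $\rho(w)\ge1$, and $w\in\Omega_\theta$ for all $\theta<1$.
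Let $\omega_\theta(z)$ be the probability that Brownian motion from $z$ hits $I$ before leaving $\Omega_\theta$.
We first check that $\omega_\theta(w)\to\omega$ as $\theta\uparrow1$.
The hitting times of $\{\rho\le\theta\}$ decrease to the hitting time of $\{\rho<1\}$.
By Lemma~\ref{geometry}, a circular arc or a segment in $\{\rho<1\}$ issues from every point where $\rho=1$,
and Brownian motion from that point hits it immediately.
By the strong Markov property, the hitting times of $\{\rho<1\}$ and $\{\rho\le1\}$ agree almost surely.
The path is not in $I$ at that time, and the convergence follows.
Fix $\theta$ with $\omega_\theta(w)<\omega+\epsilon/2$.

The function $-\omega_\theta$ is continuous and subharmonic on $\Omega_\theta$, and harmonic off $I$.
Since $\Omega_\theta$ is simply connected, the Riesz decomposition takes the form
\[ -\omega_\theta(z)=\int\log|z-y|\,d\mu_0(y)+\mathrm{Re}\,\varphi(z), \]
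with $\mu_0$ a finite positive measure on $I$ and $\varphi$ holomorphic on $\Omega_\theta$.
Choose finitely many points $y_{m,i}\in I$ for each $m$, so that $\frac1m\sum_i\delta_{y_{m,i}}\to\mu_0$ weakly.
Put $B_m=e^{m\varphi}\prod_i(z-y_{m,i})$.
Then $\frac1m\log|B_m(w)|\to-\omega_\theta(w)$. By upper semicontinuity of the logarithmic kernel,
\[ \limsup_m\max_I\tfrac1m\log|B_m|\le-1,\qquad \limsup_m\max_{J\cap\Omega_\theta}\tfrac1m\log|B_m|\le0 . \]

Fix a large $m$.
Extend $B_m$ by zero to the rest of $\{\rho>\theta\}$, approximate it closely on $J$ by a polynomial, and normalize at $w\in J$.
We obtain a polynomial $B$, independent of $n$, with
\[ B(w)=1,\qquad \max_J|B|\le e^{m(\omega+\epsilon)},\qquad \max_I|B|\le e^{m(\omega-1+\epsilon)} . \]
Replacing $B(z)$ by $B(z)\overline{B(\bar z)}$ and $m$ by $2m$, we may assume that $B$ is real.
Take $F'=(1-B^k)f_0$ with $k=\lceil m^{-1}\log n\rceil$. This is a polynomial of degree $O(\log n)$.
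Since $w\notin\Gamma$, both terms in (\ref{tradeoff}) are $O(n^{\omega+\epsilon})$. This proves 1).

\subsection{The lower bound}
Let $\kappa>1$ and $0<\epsilon<\omega$.
By exhaustion, choose a smoothly bounded domain $\Omega'$ containing $I\cup\{w\}$, with closure in $\Omega$,
for which the corresponding harmonic measure satisfies $\omega'>\omega-\epsilon/4$.
Put
\[ \mathcal X_n=\{x\in I^n:\ |x_i-x_i^0|\le(\log n)^{-3}\text{ for all }i\},\qquad A=n^{\omega-\epsilon/3}. \]
We claim that for large $n$, all $x\in\mathcal X_n$, and all real polynomials $f$,
\begin{equation} \label{primal}
  \sum_i|f(x_i)-f_0(x_i)|+Q_x(f)^{1/2}\ge A .
\end{equation}

Suppose not. Take $g$ from Lemma~\ref{continuation}, with $J=\overline{\Omega'}$, and put $B(z)=1-(z-w)g(z)$. Then
\[ B(w)=1,\qquad \max_{\overline{\Omega'}}|B|\le CA,\qquad \sum_i|B(x_i)|\le CA . \]
The function $B$ is bounded by $CA$ on a fixed ellipse around $I$.
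Truncating its Chebyshev series gives a polynomial $\tilde B$ of degree at most $d=O(\log n)$, with $|B-\tilde B|\le A/n$ on $I$.
In particular $\sum_i|\tilde B(x_i)|\le CA$.

Markov's inequality gives $\max_I|\tilde B'|\le2d^2\max_I|\tilde B|/|I|$.
Hence $|\tilde B|$ is at least half its maximum on a subinterval of $I$ of length $|I|/(4d^2)$.
Since the density of $\nu$ is bounded below and $x\in\mathcal X_n$, this subinterval contains at least $n/(C\log^2n)$ of the $x_i$.
Therefore $\max_I|B|\le CA(\log n)^2/n$.
As $\log|B|$ is subharmonic,
\[ 1=|B(w)|\le\Big(\max_I|B|\Big)^{\omega'}\Big(\max_{\overline{\Omega'}}|B|\Big)^{1-\omega'}\le CA\left(\frac{\log^2n}{n}\right)^{\omega'}. \]
The right side tends to zero. This contradiction proves (\ref{primal}).

For $x\in\mathcal X_n$, define a seminorm on $\mathbb{R}^n$ by
\[ \|v\|_x=\inf_f\Big(\sum_i|v_i-f(x_i)|+Q_x(f)^{1/2}\Big). \]
By (\ref{primal}), $\|\nabla\Phi_w\|_x\ge A$.
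The Hahn--Banach theorem gives an $h\in\mathbb{R}^n$ with $h\cdot\nabla\Phi_w\ge A$, and with $|h\cdot v|\le\|v\|_x$ for all $v$.
In particular $\max_i|h_i|\le1$, and $h$ satisfies the hypothesis of Lemma~\ref{information}.
Let $\pi_x$ be the density of the spectrum.
Taking the supremum over $|T|\le1$ in that lemma gives $\|h\cdot\nabla_x\pi_x\|_{L^1}\le1$.

The map $x\mapsto\pi_x$ is continuously differentiable in $L^1$.
Indeed, this is true for the Gaussian density of ${\bf M}$, and passing to the spectrum is a linear contraction.
The same $h$ therefore satisfies
\[ \max_i|h_i|\le1,\qquad h\cdot\nabla\Phi_w\ge A/2,\qquad \|h\cdot\nabla_x\pi_x\|_{L^1}\le2 \]
on a neighbourhood of $x$.
These conditions are convex in $h$.
A partition of unity thus gives a smooth vector field which satisfies them on all of $\mathcal X_n$.

Follow this field from the centre of the box $\mathcal X_n$ for the time $n^{-\epsilon/2}$.
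The sides of the box have length at least $(\log n)^{-3}$, so the path stays inside it for large $n$.
Along the path, $\Phi_w$ increases by at least $An^{-\epsilon/2}/2\ge n^{\omega-\epsilon}$,
while the law of the spectrum moves by at most $n^{-\epsilon/2}$ in total variation.
The two endpoints prove 2).

Finally, any estimator errs by at least $n^{\omega-\epsilon}/2$, with probability at least $(1-n^{-\epsilon/2})/2$, at one of these two points.
Together with 1), this gives $r_n=n^{\omega+o(1)}$. \hfill$\blacksquare$

\section{The proofs of Theorem~\ref{main} and Proposition~\ref{thresholds}} \label{appmain}
A subscript now indicates the stacking, and $\mathcal H$ is the horizontal one.
By (\ref{rho}) there is an $r_0\in(0,1)$, independent of $\nu$, such that
\begin{equation} \label{disc}
  \rho_{\mathcal B}>1\text{ on }\{|z|<r_0\}\text{ whenever the shape of $\mathcal B$ is not horizontal.}
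\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
1) It suffices to find $\nu$ and $w$ with $\kappa_{\mathcal A}<1<\kappa_{\mathcal B}$.
Theorem~\ref{exponent}, 2), applied to $\mathcal B$, then gives pairs whose total variation distance tends to $0$, and whose values of $\Phi_w$ differ by a positive power of $n$.
By Theorem~\ref{exponent}, 1) and Chebyshev's inequality, $\mathcal A$ separates these pairs with vanishing error.

Suppose that $\mathcal A$ is the squarer stacking.
Take any profile, and let $y$ be the first point to the right of $I$ where $\rho_{\mathcal B}=1$.
By (\ref{affine}), $\rho_{\mathcal A}(y)<1$. Any $w$ slightly less than $y$ will do.

Suppose that $\mathcal B$ is the squarer stacking, so that its shape is not horizontal.
Take a profile with $t_1<r_0$. By (\ref{disc}), $\rho_{\mathcal B}>1$ on $[0,t_1]$.
Let $y<0$ be the point where $\rho_{\mathcal B}=1$.
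By (\ref{affine}), $\rho_{\mathcal A}(y)<1$. Any $w$ slightly greater than $y$ will do.

2) Let $\nu_0$ be uniform on $[2,3]$. For this profile,
\[ \rho_{\mathcal H}(0)\le\tfrac12\gamma+\tfrac12\sqrt{\gamma(1-\gamma)}<1 . \]
Given $0<\delta<r_0$, put $w=-\delta$ and $I=[\delta,3]$.
Let $\nu=(1-\eta)\nu_0+\eta\nu_I$, where $\nu_I$ is uniform on $I$.
For small $\eta>0$ we have $\rho_{\mathcal H}(w)<1$, so $\mathcal H$ has bounded error.

For any other shape, (\ref{disc}) shows that $\omega$ is at least the probability that Brownian motion from $-\delta$ hits $[\delta,r_0)$ before leaving $\{|z|<r_0\}$.
This probability does not depend on $\eta$.
It tends to $1$ as $\delta\to0$, by scaling, since Brownian motion almost surely hits a half-line.
Choose $\delta$ so that it exceeds $1-\epsilon/2$, then choose $\eta$, and apply Theorem~\ref{exponent}.

3) Let $\mathcal A$ be the squarest stacking.
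For the profile $\nu_0$, the function $\rho_{\mathcal A}$ decreases strictly from $\infty$ to $0$ on $(3,\infty)$.
Take $w$ slightly to the right of the point where it equals $1$.
By (\ref{affine}), $\rho_{\mathcal A}(w)<1<\rho_{\mathcal B}(w)$ for every $\mathcal B$ of another shape.
The function $\rho$ is monotone in the measure.
Hence there are $r\in(0,w-3)$ and $\eta_0>0$ such that $\rho_{\mathcal B}>1$ on $\{|z-w|<r\}$ whenever $\nu\ge(1-\eta_0)\nu_0$.

Given $0<\delta<r$, put $I=[2,w-\delta]$ and $\nu=(1-\eta)\nu_0+\eta\nu_I$.
Take $\eta\in(0,\eta_0)$ so small that still $\rho_{\mathcal A}(w)<1$.
As in 2), $\mathcal A$ has bounded error, and $\omega_{\mathcal B}\to1$ as $\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{thresholds}]
The function $\rho$ decreases on $(t_2,\infty)$. Thus $\kappa=\rho(w)$ for $w>t_2$, and the first statement follows from (\ref{affine}).

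Let $w\le0$, and let the shape of $\mathcal B$ not be horizontal.
For $w\le z\le0$, (\ref{affine}) and Lemma~\ref{geometry} give $\rho_{\mathcal B}(z)>\rho_{\mathcal H}(z)\ge\rho_{\mathcal H}(w)$; recall that $\rho_{\mathcal B}(0)=\infty$.
For $0<z<t_1$ we have $\rho_1(z)>\rho_1(0)$, and both $u(z)$ and $z^{-2}$ exceed $u(0)$.
Since $(\alpha+\beta-2)+(\alpha-1)(\beta-1)=\gamma^{-1}-1$, it follows that
\[ \rho_{\mathcal B}(z)>\rho_1(0)+\gamma\sqrt{(\gamma^{-1}-1)u(0)}=\rho_{\mathcal H}(0)\ge\rho_{\mathcal H}(w). \]
Therefore $\kappa_{\mathcal B}>\rho_{\mathcal H}(w)\ge\kappa_{\mathcal H}$.
\end{IEEEproof}

\section{The proof of Proposition~\ref{finite}} \label{appfinite}
Let the compound matrices of $\mathcal A$ and $\mathcal B$ be $a\times b$ and $a'\times b'$, with unit noise variance.
Let $\lambda$ and $\lambda'$ be their squared singular values.
If ${\bf D}$ has rank one, both compound signals have rank one and the same squared norm $t=L\,\Tr({\bf D}{\bf D}^H)$.
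The likelihood ratio of $\lambda$ with respect to ${\bf D}=0$ is
\begin{equation} \label{james}
  e^{-t}\sum_{k\ge0}\frac{t^kh_k(\lambda)}{(a)_k(b)_k},
\end{equation}
where $h_k$ is the complete homogeneous symmetric polynomial and $(a)_k=a(a+1)\cdots(a+k-1)$.
This is the rank one case of a formula of James~\cite{james}.
It follows by averaging $\exp(2\sqrt t\,\mathrm{Re}\,{\bf u}^H{\bf Y}{\bf v}-t)$ over independent uniform unit vectors ${\bf u},{\bf v}$, where ${\bf Y}$ is the compound matrix,
since the average of $|{\bf u}^H{\bf Y}{\bf v}|^{2k}$ is $(k!)^2h_k(\lambda)/((a)_k(b)_k)$.

Suppose that a kernel exists, and use it to couple $\lambda$ and $\lambda'$ under ${\bf D}=0$.
For every $t$, the likelihood ratio of $\lambda'$ is then the conditional expectation of that of $\lambda$.
Comparing coefficients in (\ref{james}),
\[ \E[h_k(\lambda)\mid\lambda']=q_kh_k(\lambda'),\qquad q_k=\frac{(a)_k(b)_k}{(a')_k(b')_k}. \]
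Here $q_1=1$.
The variables $h_1(\lambda)$ and $h_1(\lambda')$ have the same Gamma law, and hence the same second moment.
So they are equal almost surely.

The elementary symmetric polynomials $e_2=h_1^2-h_2$ and $e_3=h_1^3-2h_1h_2+h_3$ are nonnegative at $\lambda$.
Taking conditional expectations, we get
\[ h_1^2-q_2h_2\ge0,\qquad h_1^3-2q_2h_1h_2+q_3h_3\ge0 \]
at almost every $\lambda'$.
By continuity these hold at $(1,0,\ldots,0)$, which is in the support of $\lambda'$.
Thus $q_2\le1$ and $1-2q_2+q_3\ge0$.

Put $m=ab=a'b'$, $s=a+b$ and $s'=a'+b'\ne s$. Then
\[ q_2=\frac{m+s+1}{m+s'+1},\qquad q_3=q_2\,\frac{m+2s+4}{m+2s'+4}. \]
The first inequality forces $s<s'$. But then
\[ 1-2q_2+q_3=\frac{(s'-s)\big(6-2s-(a'-2)(b'-2)\big)}{(m+s'+1)(m+2s'+4)}<0, \]
because $s\ge4$ and $a',b'\ge2$. This is a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{18}

\bibitem{capacity}
{\O}.~Ryan and M.~Debbah, ``Channel capacity estimation using free probability theory,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~11, pp. 5654--5667, 2008.

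\bibitem{ryan}
{\O}.~Ryan, ``On the optimal stacking of noisy observations,'' arXiv:1004.2392, 2010.

\bibitem{finitedim}
{\O}.~Ryan, A.~Masucci, S.~Yang, and M.~Debbah, ``Finite dimensional statistical inference,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{tv}
S.~Th\'epaut and N.~Verzelen, ``Optimal estimation of Schatten norms of a rectangular matrix,'' arXiv:2111.13551, 2021.

\bibitem{jo}
I.~M. Johnstone and A.~Onatski, ``Testing in high-dimensional spiked models,'' \emph{Ann. Statist.}, vol.~48, 2020.

\bibitem{stacksvd}
T.~Z. Baharav, P.~B. Nicol, R.~A. Irizarry, and R.~Ma, ``Stacked SVD or SVD stacked? A random matrix theory perspective on data integration,'' arXiv:2507.22170, 2025.

\bibitem{mestre}
X.~Mestre, ``Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

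\bibitem{vallet}
P.~Vallet and P.~Loubaton, ``A G-estimator of the MIMO channel ergodic capacity,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, vol.~113, 1999.

\bibitem{cailow}
T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol.~39, 2011.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{bhatt}
A.~Bhattacharyya, ``On some analogues of the amount of information and their use in statistical estimation,'' \emph{Sankhy\=a}, vol.~8, 1946.

\bibitem{ms}
J.~A. Mingo and R.~Speicher, ``Second order freeness and fluctuations of random matrices: I. Gaussian and Wishart matrices and cyclic Fock spaces,'' \emph{J. Funct. Anal.}, vol.~235, no.~1, pp. 226--270, 2006.

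\bibitem{biane}
P.~Biane, ``On the free convolution with a semi-circular distribution,'' \emph{Indiana Univ. Math. J.}, vol.~46, 1997.

\bibitem{blackwell}
D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.

\bibitem{ito}
K.~It\^o, ``Complex multiple Wiener integral,'' \emph{Japan. J. Math.}, vol.~22, 1952.

\bibitem{ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{james}
A.~T. James, ``Distributions of matrix variates and latent roots derived from normal samples,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.

\end{thebibliography}

\end{document}
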